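# Multi-View ICA with Delays and Dilations without Independence: Sharp Worst-Case Bounds on the Number of Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Group studies in magnetoencephalography look for brain responses that are common to all subjects but differently timed. The MVICAD² model gives each of $p$ shared sources its own delay and dilation in each of $m$ views. Its identifiability theorem requires independent, non-Gaussian, temporally white sources. We determine how many views are needed to remove these three assumptions. We work on the whole time axis and fix generic delays and dilations. The sources may have any joint law, provided that they are band-limited with finite energy (or smooth with compact support) and linearly independent in each view. We prove that $p+1$ views identify all such sources, and we construct sources that $p$ views do not identify. When $m\ge p+1$, some individual mixing matrices can still be unidentifiable, but at most $p-1$ of them. When the noise covariance is unrestricted and $m\ge 2p$, the worst-case number of such matrices is exactly $2p-2$. For the model with delays only, the same results hold without any smoothness condition.

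## Introduction and related works

### Introduction

Multi-view methods use the differences between recordings of one phenomenon to learn what the recordings share. In magnetoencephalography (MEG), each subject provides a view, and views differ both in how the sources are mixed and in how they are timed. Heurtebise et al. (2025a) model both effects in Multi-View Independent Component Analysis with Delays and Dilations (MVICAD²).

Their identifiability theorem concerns independent non-Gaussian sources that are i.i.d. over time. Its proof first unmixes each view separately by the theorem of Comon (1994), so delays and dilations play no part in the separation. However, the method is applied to filtered, trial-averaged responses, which are smooth and need not be independent. In their simulations, separation also improves as the delays and dilations grow. This raises the question of how much timing differences alone can guarantee.

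We answer this question in the worst case: the delays and dilations are fixed and generic, and the guarantee must hold for all admissible sources at once. Admissible sources are smooth in the sense of Section 1.1 and linearly independent in each view. We obtain two sharp results for $p\ge2$.

- Under the noise model of MVICAD², **$p+1$ views are necessary and sufficient** to identify the sources.
- With an unrestricted noise covariance and $m\ge2p$ views, the largest possible number of subjects with an unidentifiable mixing matrix is **exactly $2p-2$**, whatever the size of the cohort.

Section 1 gives the model and the upper bounds. Section 2 gives the lower bounds, and Section 3 discusses the assumptions. Proofs are in the appendix.

### Related works

MVICA (Richard et al., 2020) and its extension with delays, MVICAD (Heurtebise et al., 2023), also rely on independent non-Gaussian sources. Shared ICA (Richard et al., 2021) and its variant in Heurtebise et al. (2025b) allow Gaussian sources given three views and diverse noise levels, but they keep independence.

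Xu et al. (2026) allow arbitrarily dependent components. Their domains share one mixing matrix and differ by amplitude scalings, and their sufficient condition uses $\binom{p+3}{4}$ domains. In our setting, each view has its own mixing matrix and the diversity is temporal.

The idea that source-specific shifts can remove rotational ambiguity goes back at least to shifted factor analysis (Harshman et al., 2003), where each observation is a single mixture. We know of no earlier sharp worst-case bound for MVICAD or MVICAD².

Our proofs use the linear independence of the translates and dilates of a function. For band-limited functions, this is due to Christensen and Lindner (2001) and Bourouihiya (2019). For smooth compactly supported functions, we use the regularity obstruction familiar from two-scale equations (Daubechies and Lagarias, 1991). We also use classical facts on group rings, recalled in Appendix A.

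## 1 Method

**Notation.** A *warp* is an operator $(gs)(t)=s(\rho(t-\tau))$ with delay $\tau\in\mathbb R$ and dilation $\rho>0$. Warps form a group under composition, with identity $1$. A tuple of $p$ warps acts on a tuple of $p$ signals entry by entry. Two signals have the same *shape* if one is a nonzero multiple of a warp of the other. A *scale-permutation matrix* has exactly one nonzero entry in each row and column. We assume $p\ge2$ and write
$$H(a,b)=\left(\frac{a+b}{\sqrt2},\frac{a-b}{\sqrt2}\right).$$

### 1.1 Model

We treat two settings together. Each has a group $G$ of warps, a surjective homomorphism $\ell:G\to\mathbb R$, and a space $\mathcal W$ of real signals.

- **Delays and dilations.** $G$ contains all warps and $\ell(g)=\log\rho$. The space $\mathcal W$ is either $C_c^\infty(\mathbb R)$ or the space of $L^2$ functions with compactly supported Fourier transform.
- **Delays only.** $G$ contains the warps with $\rho=1$, $\ell(g)=\tau$, and $\mathcal W=L^2(\mathbb R)$.

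The MVICAD² model is
$$\mathbf X^i=A^i\left(g^i\mathbf S+\sigma\mathbf N^i\right),\qquad i=1,\dots,m. \tag{1}$$
Here $A^i\in\mathbb R^{p\times p}$ is invertible, $g^i\in G^p$, and $\sigma>0$. The sources $\mathbf S$ are a random element of $L^2(\mathbb R)^p$, possibly deterministic. The $\mathbf N^i$ are standard Gaussian white noises, independent of each other and of $\mathbf S$. All parameters are unknown, including the law of $\mathbf S$. Signals are observed on all of $\mathbb R$, and no prior bound is placed on the warps.

In (1), the noise covariance carries information about $A^i$. We therefore also consider
$$\mathbf X^i=A^ig^i\mathbf S+B^i\mathbf N^i, \tag{2}$$
where the $B^i\in\mathbb R^{p\times p}$ are unknown and unrestricted, possibly zero.

### 1.2 Identifiability

**Assumption 1 (Generic warps).** We have $\sum_{i,j}n_{ij}\,\ell(g^i_j)\neq0$ for every nonzero integer matrix $(n_{ij})$ whose rows and columns all sum to zero.

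This holds almost surely when the $\ell(g^i_j)$ have a joint density. When dilations are present, it puts no condition on the delays.

**Assumption 2 (Admissible sources).** Almost surely, $\mathbf S\in\mathcal W^p$ and, for each $i$, the functions $g^i_1S_1,\dots,g^i_pS_p$ are linearly independent.

A *competitor* is any parameter set of the same model that gives the same law to $(\mathbf X^1,\dots,\mathbf X^m)$. It need not satisfy either assumption. We denote its mixing matrices, warps and sources by $A'^i$, $h^i$ and $\mathbf S'$, and we set $C^i=(A'^i)^{-1}A^i$.

The sources are *identifiable* if, for every competitor, $\mathbf S'$ has the law of $qP\mathbf S$ for some $q\in G^p$ and some scale-permutation matrix $P$. View $i$ is *ambiguous* if, for some competitor, $C^i$ is not a scale-permutation matrix.

**Theorem 1 (Identifiability).** *Let Assumptions 1 and 2 hold.*

1. *In model (1) with $m\ge p+1$, the sources are identifiable and at most $p-1$ views are ambiguous.*
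2. *In model (2) with $m\ge2p$, the sources are identifiable and at most $2p-2$ views are ambiguous.*

*Suppose also that the sources almost surely have pairwise distinct shapes. Then each competitor has a scale-permutation matrix $P$, a permutation $\pi$ and warps $q_k$ such that $C^i=P$ and $h^i_k=g^i_{\pi(k)}q_k$ in every unambiguous view.*

The last statement recovers the conclusion of the MVICAD² theorem for all but a bounded number of subjects.

### 1.3 A deterministic bound

Theorem 1 is deduced in Appendix A from the following statement, proved in Appendix B.

**Proposition 1.** *Let $g^0,\dots,g^n\in G^p$ satisfy Assumption 1. Let $s,s'\in\mathcal W^p$, $h^i\in G^p$ and invertible matrices $C^i$ satisfy*
$$h^is'=C^ig^is,\qquad i=0,\dots,n. \tag{3}$$
*For each $i\ge1$, suppose that the entries of $g^is$ are linearly independent and that $C^i$ is not a scale-permutation matrix. Then $n\le2p-2$. If all the $C^i$ are orthogonal, then $n\le p-1$.*

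The difficulty is that $s$, $s'$, $h^i$ and $C^i$ can all be chosen after seeing the warps, and the sources have infinitely many degrees of freedom. We regard (3) as a linear system over a noncommutative ring, and count the gradings of the ring and of the unknowns that make this system homogeneous.

## 2 Lower bounds

### 2.1 An example with two sources

Take a nonzero $\varphi\in\mathcal W$ and a warp $q\neq1$. Let the first view contain $(\varphi,q\varphi)$. In the second view, warp the second source by $q^{-2}$, which gives $(\varphi,q^{-1}\varphi)$.

Both views contain a copy of $\varphi$ and a copy of $q\varphi$, up to a common warp. They are therefore explained equally well by the sources $H(\varphi,q\varphi)$, which have new shapes. Since $H$ is orthogonal, the noise cannot tell the two explanations apart. Since every warp has a square root, the example exists for every nontrivial relative warp.

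### 2.2 General results

**Theorem 2 (Lower bounds).** *Fix any warps satisfying Assumption 1, any mixing matrices and any noise parameters. In each case below, there are deterministic sources satisfying Assumption 2 with the stated properties.*

1. *In either model with $m\le p$, the sources are not identifiable and every view is ambiguous.*
2. *In either model with $m\le p/2$, the same holds with pairwise distinct shapes.*
3. *In model (1) with $m\ge p/2$, the shapes are pairwise distinct and at least $\lfloor p/2\rfloor-1$ views are ambiguous.*
4. *In model (2) with $m\ge2p-2$, the shapes are pairwise distinct and at least $2p-2$ views are ambiguous.*

The proof is in Appendix C. Parts 1 and 4 show that the numbers $p+1$ and $2p-2$ in Theorem 1 are optimal. The sources in part 1 are all warps of one template, and part 2 shows that linear growth in $p$ persists without such repetition. The competing parameter sets give exactly the same law, so no estimator can distinguish them, however small the noise.

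## 3 Discussion

**Limits of the upper bounds.** With dilations, smoothness cannot simply be dropped from Theorem 1(2): two rectangular pulses can make four views ambiguous, whereas $2p-2=2$. Heurtebise et al. (2025a) also suggest general time warping as an extension. For that model, no number of views gives a worst-case guarantee. Both examples are in Appendix D.

**Scope.** White sources are not square-integrable, so Theorem 1 complements the MVICAD² theorem and does not contain it. Our counterexamples are adapted to the warps, and they do not say how many views typical sources need. We do not treat sampled signals, cyclic boundaries or estimation rates.

**Remaining gaps.** Three related quantities are determined here only up to a factor of about two:

- In model (1) with distinct shapes, the number of views needed lies between $\lfloor p/2\rfloor+1$ and $p+1$.
- In model (2), the number of views needed lies between $p+1$ and $2p$.
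- In model (1) with $m\ge p+1$, the worst-case number of ambiguous views lies between $\lfloor p/2\rfloor-1$ and $p-1$.

## Conclusion

For admissible sources, generic delays and dilations can replace independence, non-Gaussianity and whiteness in MVICAD². In the worst case, this takes exactly $p+1$ views. Adding subjects does not make every mixing matrix identifiable, but the number of exceptions is bounded in terms of $p$ alone. With unrestricted noise covariance and at least $2p$ views, the optimal bound is $2p-2$.

## References

Bartholdi, L. (2019). Amenability of groups is characterized by Myhill's theorem. With an appendix by D. Kielak. *J. Eur. Math. Soc.*, 21:3191–3197.

Bourouihiya, A. (2019). On the linear independence of finite wavelet systems generated by Schwartz functions or functions with certain behavior at infinity. arXiv:1910.12289.

Christensen, O. and Lindner, A. M. (2001). Lower bounds for finite wavelet and Gabor systems. *Approx. Theory Appl.*, 17:18–29.

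Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing*, 36:287–314.

Daubechies, I. and Lagarias, J. C. (1991). Two-scale difference equations I. *SIAM J. Math. Anal.*, 22:1388–1410.

Harshman, R. A., Hong, S., and Lundy, M. E. (2003). Shifted factor analysis, Part I: Models and properties. *J. Chemometrics*, 17:363–378.

Heurtebise, A., Ablin, P., and Gramfort, A. (2023). MultiView independent component analysis with delays. *IEEE MLSP*.

Heurtebise, A., Chehab, O., Ablin, P., and Gramfort, A. (2025a). MVICAD²: Multi-view independent component analysis with delays and dilations. arXiv:2501.07426.

Heurtebise, A., Chehab, O., Ablin, P., Gramfort, A., and Hyvärinen, A. (2025b). Multi-view causal discovery without non-Gaussianity: Identifiability and algorithms. arXiv:2502.20115.

Richard, H., Gresele, L., Hyvärinen, A., Thirion, B., Gramfort, A., and Ablin, P. (2020). Modeling shared responses in neuroimaging studies through MultiView ICA. *NeurIPS*, 33.

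Richard, H., Ablin, P., Thirion, B., Gramfort, A., and Hyvärinen, A. (2021). Shared independent component analysis for multi-subject neuroimaging. *NeurIPS*, 34.

Xu, D., Parkkonen, L., Magliacane, S., and Hyvärinen, A. (2026). Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330.

# Appendix

Appendix A reduces Theorem 1 to Proposition 1, and Appendix B proves the proposition. Appendices C and D contain the constructions.

## A Identifiability proof

### A.1 The ring of warps

Let $R=\mathbb R[G]$ be the ring of formal finite real combinations of warps. It acts on $\mathcal W$. The group $G$ is orderable, first by dilation and then by delay, so $R$ has no zero divisors. The group is also solvable, hence amenable.

Tamari's theorem states that the group algebra of an amenable group is a left and right Ore domain if it has no zero divisors (see Bartholdi, 2019, appendix). Thus $R$ has a skew field of fractions $\mathcal D$, in which finitely many elements have a common denominator on either side. Every torsion-free left $R$-module embeds in a $\mathcal D$-vector space, and independence over $R$ and over $\mathcal D$ coincide there.

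**Lemma 1.** *If $0\ne\lambda\in R$ and $0\ne\varphi\in\mathcal W$, then $\lambda\varphi\neq0$.*

*Proof.* Write $\lambda\varphi=\sum_r\mu_r*\varphi(\rho_r\,\cdot)$, where $\rho_1>\rho_2>\cdots$ and the $\mu_r$ are nonzero, finitely supported signed measures. The Fourier transform of $\mu_1$ is nonzero almost everywhere. This settles the case of a single dilation.

Suppose that $\varphi$ has exact bandwidth $\Omega$. The Fourier transform of the first term is nonzero on a subset of positive measure of $\{|\omega|>\rho_2\Omega\}$, where those of the other terms vanish.

Suppose that $\varphi\in C_c^\infty$. A function $u$ supported in a fixed compact interval can be recovered from $\mu_1*u$ from left to right in a bounded number of steps. Hence $\|\mu_1*u\|_\infty\ge c\|u\|_\infty$ for some $c>0$. If $\lambda\varphi=0$, differentiate $N$ times and divide by $\|\varphi^{(N)}\|_\infty$. This gives $c\rho_1^N\le c'\rho_2^N$ for all $N$, which is impossible. ∎

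### A.2 Removing the noise

**Lemma 2.** *For every competitor, $(A'^ih^i\mathbf S')_i$ and $(A^ig^i\mathbf S)_i$ have the same law. In model (1), the matrices $(\sigma/\sigma')C^i$ are orthogonal.*

*Proof.* Set $B^i=\sigma A^i$ in model (1). At a test function $\psi=(\psi^i)_i$, the characteristic functional of the data is
$$\Phi(\psi)\exp\Big(-\tfrac12\sum_i\|(B^i)^\top\psi^i\|^2\Big),$$
where $\Phi$ is that of the noiseless signal. Translate $\psi$ to infinity. The Gaussian factor is unchanged. The translates tend weakly to zero in $L^2$, so the first factor tends to $1$ by dominated convergence.

The law of the data therefore determines both factors. The first gives the law of the noiseless signal, and the second gives $B^i(B^i)^\top$. In model (1), this yields $\sigma^2C^i(C^i)^\top=\sigma'^2I$. ∎

In model (1), we rescale each competitor so that $\sigma'=\sigma$.

### A.3 Proof of Theorem 1

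Fix a competitor. By Lemma 2, the true noiseless signal lies almost surely in the closed subspace $\{(A'^ih^is')_i:s'\in L^2(\mathbb R)^p\}$. So almost every realization $s$ of $\mathbf S$ is admissible and satisfies (3) in all $m$ views for some $s'$. Equation (3) forces $s'\in\mathcal W^p$.

If no $C^i$ were a scale-permutation matrix, Proposition 1 would give $m-1\le p-1$ in model (1) and $m-1\le2p-2$ in model (2). Both are excluded, so some $C^i$ is a scale-permutation matrix. Lemma 2 for that view shows that the sources are identifiable. That view also gives $s'=qPs$, where $P$ is a scale-permutation matrix, orthogonal in model (1).

Now suppose that views $1,\dots,n$ are ambiguous. Choose a witnessing competitor for each, and a realization $s$ that works for all of them. For the competitor of view $i$, substitute $s'=qPs$ in (3) and multiply by $P^{-1}$. This gives
$$\tilde h^is=\tilde C^ig^is,$$
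where $\tilde C^i=P^{-1}C^i$ is not a scale-permutation matrix and is orthogonal in model (1). Add a view $0$ with $\tilde C^0=I$ and $\tilde h^0=g^0$, choosing $g^0$ so that Assumption 1 still holds. Proposition 1 with $s'=s$ gives the stated bounds on $n$.

Finally, in an unambiguous view, each $k$ has a $j$ with $s'_k=C^i_{kj}(h^i_k)^{-1}g^i_js_j$. If the shapes are distinct, $j$ does not depend on $i$. By Lemma 1, neither do $C^i_{kj}$ and $(h^i_k)^{-1}g^i_j$. ∎

## B Proof of Proposition 1

We may assume $n\ge1$, so all entries of $s$ and $s'$ are nonzero.

### B.1 Relations and gradings

Let $F$ be the free left $R$-module with basis $U_1,\dots,U_p,V_1,\dots,V_p$. Let $\mathrm{ev}:F\to\mathcal W$ be the $R$-linear map with $U_j\mapsto s_j$ and $V_k\mapsto s'_k$. Define
$$\alpha^i_k=h^i_kV_k,\qquad\beta^i_k=\sum_jC^i_{kj}\,g^i_jU_j,\qquad r^i_k=\alpha^i_k-\beta^i_k.$$
By (3), the *relations* $r^i_k$ lie in $\ker\mathrm{ev}$. None of the $U_j$, $V_k$, $\alpha^i_k$ or $\beta^i_k$ does. For a set $Z$ of relations, let
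$$\mathrm{cl}(Z)=F\cap\mathcal DZ=\{u\in F:\lambda u\in RZ\text{ for some }0\ne\lambda\in R\},$$
where $RZ$ and $\mathcal DZ$ denote spans. Lemma 1 gives $\mathrm{cl}(Z)\subset\ker\mathrm{ev}$.

A *grading* is a triple $\theta=(\chi,\xi,\eta)$, where $\chi:G\to\mathbb R$ is any homomorphism, not necessarily continuous, and $\xi,\eta\in\mathbb R^p$. It assigns the degrees
$$\deg g=\chi(g),\qquad\deg(gU_j)=\chi(g)+\xi_j,\qquad\deg(gV_k)=\chi(g)+\eta_k.$$
Gradings form a real vector space, on which each degree is a linear form.

In a graded torsion-free module, the top component of a nonzero product $\lambda u$ is the product of the top components, and likewise at the bottom. Hence the *width*, defined as top degree minus bottom degree, satisfies
$$\operatorname{wid}(\lambda u)=\operatorname{wid}\lambda+\operatorname{wid}u. \tag{4}$$

**Lemma 3.** *Suppose that every element of $Z$ is homogeneous for $\theta$. Then $\mathrm{cl}(Z)$ contains the homogeneous components of its elements. Moreover, every relation $r^i_k\in\mathrm{cl}(Z)$ with $i\ge1$ is homogeneous.*

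*Proof.* The module $RZ$ is graded. If $\lambda u\in RZ$, then $\mathrm{top}(\lambda)\,\mathrm{top}(u)\in RZ$, so $\mathrm{top}(u)\in\mathrm{cl}(Z)$. Subtract this component and repeat.

If $r^i_k$ were not homogeneous, one of its components would be a nontrivial real combination of the $g^i_jU_j$. This component would lie in $\ker\mathrm{ev}$, contradicting the linear independence of the entries of $g^is$. ∎

### B.2 Counting gradings

Let $L_i$ be the closure of the relations of views $0,\dots,i$. Let $\Theta_i$ be the space of gradings for which all these relations are homogeneous. For $i\ge1$, set
$$e_i=\operatorname{rank}L_i-\operatorname{rank}L_{i-1},\qquad d_i=\dim(\Theta_{i-1}/\Theta_i),$$
with ranks taken over $\mathcal D$. We have $\operatorname{rank}L_0=p$. Since $U_1\notin L_n$, we also have $\operatorname{rank}L_n\le2p-1$. Thus
$$\sum_{i=1}^ne_i\le p-1. \tag{5}$$

The nonzero entries of $C^i$ define a bipartite graph on its rows and columns. Its connected components are the *blocks* of $C^i$, and they are square because $C^i$ is invertible. Let $\kappa_i$ be $p$ minus the number of blocks. For $i\ge1$, we have $\kappa_i\ge1$.

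A grading *aligns* view $i$ if $\deg(g^i_jU_j)$ is constant over the columns of each block. Comparing each column with a reference column of its block expresses this as the vanishing of $\kappa_i$ linear *alignment forms*. These forms vanish on $\Theta_i$.

We claim that the alignment forms of views $1,\dots,n$ are jointly independent on $\Theta_0$. By Assumption 1, the numbers
$$\ell(g^i_j)-\ell(g^0_j)-\ell(g^i_1)+\ell(g^0_1),\qquad i\ge1,\ j\ge2,$$
are independent over $\mathbb Q$. A $\mathbb Q$-linear map $f:\mathbb R\to\mathbb R$ can therefore give them any prescribed values. Take $\chi=f\circ\ell$, $\xi_j=-\chi(g^0_j)$ and $\eta_k=-\chi(h^0_k)$. This grading lies in $\Theta_0$, and the differences $\deg(g^i_jU_j)-\deg(g^i_1U_1)$ take the prescribed values. This proves the claim, and hence
$$\sum_{i=1}^n(d_i-\kappa_i)\ge0. \tag{6}$$

Now fix $i\ge1$ and drop the superscript $i$. A bar denotes the class in the torsion-free module $F/L_{i-1}$. Let $\Theta^\circ$ be the space of gradings in $\Theta_{i-1}$ that align view $i$. On $\Theta^\circ$, each $\beta_k$ is homogeneous, and we define the linear forms
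$$\omega_k=\deg\alpha_k-\deg\beta_k.$$
Their common kernel is $\Theta_i$. For any set $K$ of rows,
$$\bar r_k\in\operatorname{span}_{\mathcal D}\{\bar r_l:l\in K\}\quad\Longrightarrow\quad\omega_k\in\operatorname{span}_{\mathbb R}\{\omega_l:l\in K\}. \tag{7}$$
Indeed, if the $\omega_l$ with $l\in K$ vanish at $\theta$, then Lemma 3 makes $r_k$ homogeneous, so $\omega_k(\theta)=0$. It follows that
$$d_i=\dim(\Theta_{i-1}/\Theta^\circ)+\operatorname{rank}(\omega_k)_k\le\kappa_i+e_i. \tag{8}$$

If $e_i=0$, Lemma 3 gives $d_i=0$, so $d_i-\kappa_i\le-1$. If $e_i\ge1$, (8) gives $d_i-\kappa_i\le e_i$. In both cases, $d_i-\kappa_i\le2e_i-1$. Summing and using (5) and (6), we obtain $n\le2p-2$.

### B.3 The orthogonal case

Assume that all the $C^i$ are orthogonal. We show that (8) is strict for every $i\ge1$. Then $d_i-\kappa_i\le e_i-1$, and (5) and (6) give $n\le p-1$.

**Lemma 4.** *There are $E_1,\dots,E_p>0$ such that $\sum_kE_k\omega_k=0$ on $\Theta^\circ$.*

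*Proof.* We first find a solution of (3) in $R$. The $\mathcal D$-linear forms on $\mathcal D^{2p}/\mathcal DL_n$ make up a real vector space. Those vanishing on a given $U_j$ or $V_k$ form a proper subspace, so some form vanishes on none of them. Multiply its values on the right by a common denominator. We obtain nonzero $x_j,y_k\in R$ with
$$h^l_ky_k=\sum_jC^l_{kj}\,g^l_jx_j\qquad\text{for all }l,k. \tag{9}$$

Fix $\theta\in\Theta^\circ$. For $x=\sum_gx(g)g\in R$, define
$$E(x)=\sum_gx(g)^2,\qquad M(x)=\sum_g\chi(g)\,x(g)^2.$$
Then $E(gx)=E(x)$ and $M(gx)=M(x)+\chi(g)E(x)$. Each block of $C^l$ is orthogonal. Applying this to (9), coefficient by coefficient, gives:

- (a) $\sum_kE(y_k)=\sum_jE(x_j)$, with sums over the rows and columns of any one block of $C^l$;
- (b) $\sum_kM(h^l_ky_k)=\sum_jM(g^l_jx_j)$, with sums over all indices.

By (b), the quantity
$$\Delta_l=\sum_kE(y_k)\deg(h^l_kV_k)-\sum_jE(x_j)\deg(g^l_jU_j)$$
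does not depend on $l$. All terms in a block of view $0$ have the same degree, so (a) gives $\Delta_0=0$. Since $\theta$ aligns view $i$, (a) also gives $\Delta_i=\sum_kE(y_k)\,\omega_k(\theta)$. Take $E_k=E(y_k)$. ∎

Suppose, for a contradiction, that equality holds in (8). This has two consequences.

- The alignment forms of view $i$ are independent on $\Theta_{i-1}$. So some $\theta^*\in\Theta_{i-1}$ gives distinct degrees to the $g_jU_j$ within each block.
- The $\omega_k$ have rank $e_i$. By (7), every basis among the $\bar r_k$ then indexes a basis among the $\omega_k$. Together with (7), this shows that a set of rows indexes independent $\bar r_k$ if and only if it indexes independent $\omega_k$.

By Lemma 3, every grading in $\Theta_{i-1}$ induces a grading of $F/L_{i-1}$.

**Step 1: a minimal dependence.** Choose a row $k_0$ of $C^i$ with at least two nonzero entries. By Lemma 4, the cone $\{c\in\mathbb R_{\ge0}^p:\sum_kc_k\omega_k=0\}$ has an extreme ray spanned by some $c$ with $c_{k_0}>0$. Let $K$ be its support. By extremality, every linear relation among $(\omega_k)_{k\in K}$ is a multiple of $c$. Hence $(\bar r_k)_{k\in K}$ is minimally dependent, and
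$$\sum_{k\in K}\lambda_k(\bar\alpha_k-\bar\beta_k)=0,\qquad0\ne\lambda_k\in R. \tag{10}$$
We claim that some permutation $\pi$ of $K$ satisfies
$$\lambda_k\bar\beta_k=\lambda_{\pi(k)}\bar\alpha_{\pi(k)}\qquad\text{for all }k\in K. \tag{11}$$
This is immediate if $|K|=1$, so assume $|K|\ge2$.

**Step 2: mixed selections are dependent.** A *selection* takes one of $\bar\alpha_k,\bar\beta_k$ for each $k\in K$. It is *mixed* if both kinds of choice occur.

The map $(\omega_k)_{k\in K}$ sends $\Theta^\circ$ onto the hyperplane orthogonal to $c$. Since $c$ is positive on $K$, this hyperplane meets every open orthant with mixed signs. So, for any mixed selection, some grading makes the selected elements the top components of the $\bar r_k$, up to sign. The top-degree part of (10) is then a nontrivial dependence among them.

**Step 3: an unmixed selection is independent.** The family consisting of $\bar\alpha_{k_0}$ and $(\bar r_k)_{k\in K\setminus\{k_0\}}$ is independent. Indeed, these $\bar r_k$ are independent and are killed by $\mathrm{ev}$, which kills no nonzero $R$-multiple of $\bar\alpha_{k_0}$.

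In an independent family, a difference $\bar\alpha_k-\bar\beta_k$ can be replaced by one of its two terms without losing independence. Doing so for each $k$ gives an independent selection $(u_k)_{k\in K}$. By Step 2, it consists of all the $\bar\alpha_k$ or of all the $\bar\beta_k$. Let $(v_k)_{k\in K}$ be the opposite selection.

**Step 4: proof of (11).** Replacing one $u_k$ by $v_k$ gives a mixed selection. Therefore $v_k=\sum_{l\ne k}Q_{kl}u_l$ for a matrix $Q$ over $\mathcal D$ with zero diagonal. More generally, Step 2 shows that no nonempty proper principal submatrix of $Q$ is invertible.

Draw an arc $k\to l$ whenever $Q_{kl}\neq0$. No row of $Q$ is zero, so this graph has a directed cycle. A shortest cycle has no further arcs among its vertices. Its principal submatrix thus has exactly one nonzero entry in each row and column, and is invertible. The cycle must therefore cover $K$.

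It follows that the $\bar\alpha_k$ are independent and that $\bar\beta_k\in\mathcal D\bar\alpha_{\pi(k)}$ for a permutation $\pi$. Comparing coefficients in (10) proves (11).

**Step 5: the contradiction.** Take widths in (11) for the grading $\theta^*$. Each $\bar\alpha_k$ has width zero, so (4) gives
$$\operatorname{wid}\lambda_k+\operatorname{wid}\bar\beta_k=\operatorname{wid}\lambda_{\pi(k)}.$$
Summing over $K$ yields $\sum_{k\in K}\operatorname{wid}\bar\beta_k=0$. But $\bar\beta_{k_0}$ has at least two nonzero components of distinct degrees, so its width is positive. This contradiction shows that (8) is strict. ∎

## C Proof of Theorem 2

Any solution of (3) in the $m$ views defines a competitor with $A'^i=A^i(C^i)^{-1}$ and unchanged noise parameters. This always works in model (2), and it works in model (1) when the $C^i$ are orthogonal.

The form of (3) is preserved if we absorb a warp into a source, or apply a common warp to both sides in one view. We may therefore assume $g^1_j=g^i_1=1$. Put $a_{ij}=\ell(g^i_j)$. By Assumption 1, the $a_{ij}$ with $i,j\ge2$ are independent over $\mathbb Q$.

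Fix a nonzero $\varphi\in\mathcal W$. Each source below is a combination of *terms* $g\varphi$, and we call $\ell(g)$ the *level* of the term. By Lemma 1, such expansions are unique. The number of terms depends only on the shape. For a source with two terms, so do their relative sign and the gap between their levels.

### C.1 Part 1

By adding generic views and discarding them afterwards, we may assume $m=p$. Choose $q$ with $q^2=(g^2_2)^{-1}$, and set
$$s_1=\varphi,\qquad s_2=q\varphi,\qquad s_j=(g^j_j)^{-1}q\varphi\quad(j\ge3).$$
In view $i$, their levels are
$$0,\qquad a_{i2}-\tfrac12a_{22},\qquad a_{ij}-a_{jj}-\tfrac12a_{22}\quad(j\ge3).$$
These levels are distinct. Only the first does not involve $a_{22}$. For $j\ge3$ and $j\neq i$, only the $j$-th involves $a_{jj}$. For $j=i\ge3$, the $j$-th differs from the second by $a_{i2}\ne0$. Thus Assumption 2 holds.

Every view contains the pair $(\varphi,q\varphi)$ up to a common warp. It is formed by sources $(1,2)$ in view 1, by sources $(2,1)$ in view 2, and by sources $(1,i)$ in view $i\ge3$. All other entries are warps of $\varphi$. Hence (3) holds with
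$$s'=\big(H(\varphi,q\varphi),\varphi,\dots,\varphi\big),$$
where each $C^i$ is $H\oplus I_{p-2}$ with permuted columns. These matrices are orthogonal and are not scale-permutation matrices. The source $s'_1$ has two terms, so its shape is new.

### C.2 Parts 2 and 3

Let $b=\min(m,\lfloor p/2\rfloor)$ and $s_2=\varphi$. For $2\le l\le b$, choose $q_l$ with $q_l^2=g^l_2$, and define two sources by
$$\big(g^l_{2l-1}s_{2l-1},\ g^l_{2l}s_{2l}\big)=H(\varphi,q_l\varphi).$$
For $j=1$ and for $j>2b$, let $s_j$ be a sum of $j+2$ terms. Choose the levels of all these terms to be jointly independent with the $a_{ij}$ ($i,j\ge2$) over $\mathbb Q$.

The shapes are distinct. Only the two-term sources share a number of terms, and they differ in relative sign or in the gap $|a_{l2}|/2$.

To check Assumption 2, fix a view $i$. The sources $j=1$ and $j>2b$ have terms found in no other source. So does each source $j\in\{2l-1,2l\}$ with $2\le l\le b$ and $l\ne i$, since only its levels involve $a_{lj}$. If $2\le i\le b$, the remaining entries are
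$$\big(q_i^2\varphi,\ H(\varphi,q_i\varphi)\big), \tag{12}$$
which are independent. Otherwise only source 2 remains.

For $2\le i\le b$, an orthogonal matrix that is not a scale-permutation matrix maps (12) to
$$\big(\varphi,\ H(q_i\varphi,q_i^2\varphi)\big). \tag{13}$$
The entries of (13) are warps of the same three sources. So views $2,\dots,b$ are ambiguous with $s'=s$, which proves part 3.

If $m\le p/2$, then $b=m$. After the replacement of (12) by (13), the first two entries are $(s_1,\varphi)$ in every view. Apply $H$ to them. This gives (3) with $s'=(H(s_1,\varphi),s_3,\dots,s_p)$ and orthogonal $C^i$. The source $s'_1$ has four terms, which no true source has. Its shape is therefore new, and no $C^i$ is a scale-permutation matrix. This proves part 2.

### C.3 Part 4

Set $s_1=\varphi$ and
$$s_j=(g^{2j-3}_j)^{-1}\varphi+(g^{2j-2}_j)^{-1}\varphi,\qquad2\le j\le p.$$
In every view, the two levels of source $j$ are distinct and lie in the rational span of $(a_{ij})_i$. At least one is nonzero, so it occurs in no other source. This gives Assumption 2. The gaps $|a_{2j-3,j}-a_{2j-2,j}|$ are distinct, so the shapes are distinct.

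In view $i\in\{2j-3,2j-2\}$, the first entry is $\varphi$ and the $j$-th is $\varphi+h\varphi$ for some warp $h$. Replace the first entry by their difference $h\varphi$, which is again a warp of $s_1$. This change is invertible and is not a scale-permutation. Hence views $1,\dots,2p-2$ are all ambiguous. ∎

## D Rough sources and general warps

**Rectangular pulses.** Consider model (2) with dilations, $p=2$ and $m\ge4$. A time point $u$ of source $j$ appears in view $i$ at $\tau^i_j+u/\rho^i_j$.

Choose points $u_1,u_2$ of the two sources that appear simultaneously in views 1 and 2. This is a $2\times2$ linear system, nonsingular by Assumption 1. Choose $v_1,v_2$ in the same way for views 3 and 4. Let $s_j$ be the indicator of the interval between $u_j$ and $v_j$.

For almost all delays, the two intervals are nondegenerate and differ in every view. In each of the first four views they share one endpoint. The sum or a difference of their indicators is then the indicator of an interval, hence a warp of $s_1$. These four views are ambiguous.

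**General warps.** Suppose that competitors may use any increasing diffeomorphisms of $\mathbb R$ as warps. Fix any finite number of views with any delays and dilations. Choose nonnegative smooth bumps, each supported on an interval, far enough apart that their supports are disjoint and identically ordered in every view.

In each view, one diffeomorphism then implements all $p$ warps at once, and it commutes with every rotation of the sources. Thus $(H(s_1,s_2),s_3,\dots,s_p)$ defines a competitor in model (1). Its first source has disconnected support, so it is not a warped multiple of any true source.
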